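# A short proof of a data-driven stabilization theorem for switched affine systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Seuret, Albea and Gordillo gave a linear matrix inequality (LMI), built from noisy data, under which a switching law makes a union of ellipsoids robustly globally exponentially stable for a discrete-time switched affine system. The disturbance is bounded in norm and the data noise obeys a quadratic matrix inequality. This paper proves their theorem by evaluating the LMI at one vector, and obtains explicit constants. Their proof also asserts that the data-based LMI is equivalent to a model-based LMI imposed on all models consistent with the data. For a noise bound with negative definite lower block, this equivalence is proved as well, by a dimension count and the maximization of a ratio. Neither proof invokes the S-lemma, Finsler's lemma or Petersen's lemma, and neither assumes a rank condition on the data.

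## 1 Introduction

When a switched affine system is controlled only through the choice of its mode, its state cannot in general be held at a point. The natural target in discrete time is a limit cycle [2] or, under uncertainty, a family of sets that are mapped cyclically into one another [3]. Seuret, Albea and Gordillo [1] showed how to compute such sets, together with a switching law, from noisy experiments. Their main result is [1, Theorem 2].

The proof in [1] has three layers: a model-based stability theorem, an equivalence lemma that removes the unknown matrices from an LMI, and a check that the data meet the hypotheses of that lemma. The hard direction of the lemma uses the losslessness of an S-procedure between two matrix inequalities, which is invoked there without proof.

Results of that kind are available. The matrix S-lemma of van Waarde, Camlibel and Mesbahi [4] requires a Slater condition, which is removed in [5]. Bisoffi, De Persis and Tesi [6] use Petersen's lemma [7] instead. Related variants appear in [8, 9]. In [4, 5, 6], the multiplier is ultimately supplied by a classical theorem on quadratic forms. This raises a question: *how much of this machinery does the result of [1] need?*

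The present paper shows that elementary arguments suffice. Its objectives are the following.

- Prove [1, Theorem 2] directly from its LMI, with an explicit exponential bound on the distance to the attractor.
- Prove the equivalence lemma [1, Lemma 1] from first principles, for a nonempty uncertainty set described by a matrix with negative definite lower block.
- Deduce, under the noise assumption of [1] alone, that the data-based LMI loses nothing with respect to the robust model-based LMI.

Section 2 proves the equivalence lemma and compares the argument with earlier ones. Section 3 describes the system and the data. Section 4 contains the main theorem, followed by the exactness result, and Section 5 gives an example. The proof of the main theorem does not use Section 2.

**Notations.** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, and $\succ,\succeq$ denote the usual orderings on it. A star stands for a block determined by symmetry, $\mathbf 1$ is a vector of ones, and $(y,z)$ is the column obtained by stacking $y$ and $z$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean. For $\Pi\in\mathbb S^{n+m}$ we write
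$$
\Pi=\begin{bmatrix}\Pi_1&\Pi_2\\ \ast&\Pi_3\end{bmatrix},\quad \Pi_3\in\mathbb S^m,\qquad
\Sigma(\Pi):=\left\{\mathcal A\in\mathbb R^{n\times m}:\ [\,I_n\ \ \mathcal A\,]\,\Pi\,[\,I_n\ \ \mathcal A\,]^\top\succeq0\right\}.
$$

## 2 Elimination of a quadratically constrained matrix

### 2.1 An elementary proof of the equivalence lemma

**Lemma 1.** *Let $q\ge0$ and $n,m\ge1$. Let $F\in\mathbb S^{q+n+m}$ and $\Pi\in\mathbb S^{n+m}$, with $\Pi_3\prec0$ and $\Sigma(\Pi)\neq\emptyset$. Set*
$$
T(\mathcal A):=\begin{bmatrix}I_q&0\\0&I_n\\0&\mathcal A^\top\end{bmatrix},\qquad G:=\begin{bmatrix}0_q&0\\0&\Pi\end{bmatrix}.
$$
*The two conditions below are equivalent.*

*(i) $T(\mathcal A)^\top F\,T(\mathcal A)\succ0$ for every $\mathcal A\in\Sigma(\Pi)$.*

*(ii) $F-\eta G\succ0$ for some $\eta>0$.*

**Proof.** *(ii)⇒(i).* The matrix $T(\mathcal A)$ has full column rank, and $T(\mathcal A)^\top G\,T(\mathcal A)\succeq0$ for $\mathcal A\in\Sigma(\Pi)$. This gives (i), without using the hypotheses on $\Pi$.

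*(i)⇒(ii), Step 1: from matrices to vectors.* A matrix $\mathcal A$ belongs to $\Sigma(\Pi)$ exactly when the quadratic form of $\Pi$ is nonnegative on the graph
$$L(\mathcal A):=\{(z,\mathcal A^\top z):z\in\mathbb R^n\}.$$
We claim that every $\xi$ with $\xi^\top\Pi\xi\ge0$ lies on the graph of some $\mathcal A\in\Sigma(\Pi)$.

Fix $\mathcal A_0\in\Sigma(\Pi)$. We may suppose that $\xi\notin L(\mathcal A_0)$. Choose a subspace $H\subset L(\mathcal A_0)$ of dimension $n-1$ on which the linear form $\chi\mapsto\xi^\top\Pi\chi$ vanishes. Then $L:=H\oplus\mathbb R\xi$ has dimension $n$, and
$$
(\chi+t\xi)^\top\Pi(\chi+t\xi)=\chi^\top\Pi\chi+t^2\,\xi^\top\Pi\xi\ge0,\qquad \chi\in H,\ t\in\mathbb R .
$$
Since $\Pi_3\prec0$, the space $L$ contains no nonzero vector of the form $(0,y)$. Its projection onto the first $n$ coordinates is therefore bijective. Hence $L=L(\mathcal A)$ for some $\mathcal A$, and $\mathcal A\in\Sigma(\Pi)$. This proves the claim.

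Write $g(v):=v^\top Gv$. By the claim, every $v$ with $g(v)\ge0$ is in the range of $T(\mathcal A)$ for some $\mathcal A\in\Sigma(\Pi)$. Thus (i) gives
$$
v^\top Fv>0\qquad\text{whenever } v\ne0 \text{ and } g(v)\ge0. \tag{1}
$$

*(i)⇒(ii), Step 2: the multiplier.* By compactness, there is $\varepsilon>0$ such that $f(v):=v^\top(F-\varepsilon I)v$ is positive at every unit vector with $g(v)\ge0$. Hence $g<0$ on the compact set
$$C:=\{v:\ \|v\|=1,\ f(v)\le0\}.$$
It suffices to find $\eta\ge0$ with $f-\eta g\ge0$ everywhere. Indeed, we then have $F-\eta G\succeq\varepsilon I$, and a slight increase of $\eta$ gives (ii).

If $C$ is empty, take $\eta=0$. Otherwise let
$$
\eta:=\max_{v\in C}\frac{f(v)}{g(v)}\ge0,
$$
let $v_*$ be a maximizer, and put $h:=f-\eta g$. We have $h\ge0$ on $C$ by the choice of $\eta$. At any other unit vector with $g<0$, we have $h\ge f>0$. So $h$ is nonnegative on the open cone $\{g<0\}$, and it vanishes at the point $v_*$ of that cone. For any $v$ and any sufficiently small $t\ne0$, the parallelogram identity yields
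$$
2t^2h(v)=h(v_*+tv)+h(v_*-tv)\ge0 .
$$
Therefore $h\ge0$ everywhere. ∎

**Remark 1.** Items (i) and (iii) of [1, Lemma 1] are the two conditions of Lemma 1 for
$$
F=\begin{bmatrix}\mathcal M_1&\mathcal N_1&\mathcal N_2\\ \ast&\mathcal M_2&0\\ \ast&\ast&0\end{bmatrix}.
$$
The remaining item of that lemma asks for $\eta>0$, a symmetric $\mathcal R$ and a matrix $\mathcal N$ with
$$
\begin{bmatrix}\mathcal M_1&\mathcal N&\mathcal N_1-\mathcal N&\mathcal N_2\\ \ast&\mathcal M_2-\mathcal R&0&0\\ \ast&\ast&\mathcal R-\eta\Pi_1&-\eta\Pi_2\\ \ast&\ast&\ast&-\eta\Pi_3\end{bmatrix}\succ0 .
$$
Restricting this form to vectors $(a,z,z,y)$ gives $F-\eta G\succ0$. Conversely, if $F-\eta G\succ0$, take $\mathcal N=0$ and $\mathcal R=\mathcal M_2-\varepsilon I$. The matrix becomes the direct sum of $\varepsilon I$ and $F-\eta G-\operatorname{diag}(0,\varepsilon I,0)$, which is positive definite for small $\varepsilon>0$. This recovers all of [1, Lemma 1].

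### 2.2 Comparison with earlier proofs

The statement of Lemma 1 is not claimed as new. For $q=0$ it is the strict matrix S-lemma [5, Theorem 4.10], whose proof is the closest to ours. That proof also reduces the problem to the vector inequality (1). It then separates two cases, according to whether $\Pi$ has a positive eigenvalue, and applies the classical strict S-lemma in one and Finsler's lemma in the other. Step 2 replaces both theorems with a single argument.

The claim in Step 1 is a special case of [5, Corollary 3.6]. There it follows from a parametrization of $\Sigma(\Pi)$ that uses a Schur complement, matrix square roots and a factorization lemma. The route of [6] needs a similar parametrization before Petersen's lemma can be applied. Step 1 only exchanges one direction of a known graph for $\xi$.

The ingredients have classical roots. Viewing maximal nonnegative subspaces as graphs is standard for indefinite inner products [10]. The conclusion of Step 2 is the strict homogeneous S-lemma, and extremal ratios are an old tool for pairs of quadratic forms; see [11, 12] for the history of that subject. The shift by $\varepsilon I$ also appears in the proof of [4, Theorem 11].

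## 3 Switched affine systems and noisy data

### 3.1 System and cycles

The system is
$$
x^+=A_\sigma x+B_\sigma+w,\qquad \sigma\in u(x)\subset\mathbb K:=\{1,\dots,K\},\qquad \|w\|\le\lambda, \tag{2}
$$
where $x,w\in\mathbb R^n$ and $\lambda\ge0$ is given. The matrices $A_j\in\mathbb R^{n\times n}$ and the vectors $B_j\in\mathbb R^n$ are unknown. The set-valued map $u$ is the control law.

A *cycle* is a periodic map $\nu:\mathbb N\to\mathbb K$. Its least period is $N_\nu$, and $\mathbb D_\nu:=\{1,\dots,N_\nu\}$. The cyclic successor of $i\in\mathbb D_\nu$ is written $i'$, so that $i'=i+1$ for $i<N_\nu$ and $i'=1$ for $i=N_\nu$.

**Definition 1.** A compact set $\mathcal S$ is *robustly globally exponentially stable* for (2) if there are $c\ge1$ and $\rho\in(0,1)$ such that
$$\operatorname{dist}(x_k,\mathcal S)\le c\,\rho^k\operatorname{dist}(x_0,\mathcal S),\qquad k\ge0,$$
for all initial states, all admissible disturbances and all selections $\sigma_k\in u(x_k)$.

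Such a set is in particular forward invariant.

### 3.2 Data and noise model

For each mode $j$, the results of $p_j$ experiments are stored in $X_j,X_j^+\in\mathbb R^{n\times p_j}$. They satisfy
$$X_j^+=A_jX_j+B_j\mathbf 1^\top+\omega_j,$$
where the noise $\omega_j$ is unknown.

**Assumption 1.** For each $j\in\mathbb K$, a matrix $\Psi_j\in\mathbb S^{n+p_j}$ is given such that $\omega_j\in\Sigma(\Psi_j)$.

Following [1, 4], put
$$
Z_j:=\begin{bmatrix}X_j\\ \mathbf 1^\top\end{bmatrix},\qquad
Y_j:=\begin{bmatrix}I_n&X_j^+\\0&-Z_j\end{bmatrix},\qquad
Q_j:=Y_j\Psi_jY_j^\top\in\mathbb S^{n+(n+1)} .
$$
For every $\mathcal A\in\mathbb R^{n\times(n+1)}$,
$$
[\,I_n\ \ \mathcal A\,]\,Y_j=[\,I_n\ \ \ X_j^+-\mathcal AZ_j\,]. \tag{3}
$$
Hence $\Sigma(Q_j)$ is the set of models consistent with the data, and Assumption 1 says that $[A_j\ B_j]\in\Sigma(Q_j)$.

Two further hypotheses are made in [1]: the lower block $\Psi_{j3}$ of $\Psi_j$ is negative definite, and $Y_j$ has full row rank (informativity). Theorem 1 below uses neither. Theorem 2 uses only the first.

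## 4 Data-driven stabilization

### 4.1 Main result

Fix a cycle $\nu$ and $\mu\in(0,1)$. The decision variables are $W_i\in\mathbb S^n$, $\zeta_i\in\mathbb R^n$ and $\delta_i,\eta_i\in\mathbb R$, for $i\in\mathbb D_\nu$. With blocks of sizes $n,1,n,n,n,1$, define
$$
F_i:=\begin{bmatrix}
(1-\mu)W_i&0&0&0&W_i&0\\
\ast&\mu-\delta_i\lambda^2&0&-\zeta_{i'}^\top&\zeta_i^\top&1\\
\ast&\ast&\delta_iI&I&0&0\\
\ast&\ast&\ast&W_{i'}&0&0\\
\ast&\ast&\ast&\ast&0&0\\
\ast&\ast&\ast&\ast&\ast&0
\end{bmatrix},\qquad
\bar\Phi_i:=F_i-\eta_i\begin{bmatrix}0_{2n+1}&0\\0&Q_{\nu(i)}\end{bmatrix}.
$$
The matrix $\bar\Phi_i$ is the one in [1, Theorem 2]. When all $W_i\succ0$, set
$$
V_i(x):=(x-\zeta_i)^\top W_i^{-1}(x-\zeta_i),\qquad
\mathcal E_i:=\{x:V_i(x)\le1\},\qquad
\mathcal S_\nu:=\bigcup_{i\in\mathbb D_\nu}\mathcal E_i .
$$

**Theorem 1.** *Let Assumption 1 hold, and suppose that*
$$
\bar\Phi_i\succ0,\qquad W_i\succ0,\qquad \delta_i>0,\qquad \eta_i>0\qquad\text{for all } i\in\mathbb D_\nu. \tag{4}
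$$
*Then $\mathcal S_\nu$ is robustly globally exponentially stable for (2) under the law*
$$
u(x)=\Big\{\nu(\theta):\ \theta\in\operatorname*{argmin}_{i\in\mathbb D_\nu}V_i(x)\Big\}.
$$
*More precisely, if $\alpha,\beta>0$ satisfy $\alpha I\preceq W_i\preceq\beta I$ for all $i$, then every closed-loop trajectory obeys*
$$
\operatorname{dist}(x_k,\mathcal S_\nu)\le\sqrt{\beta/\alpha}\;(1-\mu)^{k/2}\operatorname{dist}(x_0,\mathcal S_\nu),\qquad k\ge0. \tag{5}
$$

**Proof.** *Step 1: one test vector.* Take $i\in\mathbb D_\nu$, $x\in\mathbb R^n$ and $\|w\|\le\lambda$. Write $A=A_{\nu(i)}$, $B=B_{\nu(i)}$ and $x^+=Ax+B+w$. Put
$$
z:=-W_{i'}^{-1}(x^+-\zeta_{i'}),\qquad
v:=\big(W_i^{-1}(x-\zeta_i),\ 1,\ w,\ z,\ A^\top z,\ B^\top z\big).
$$
Since $[A\ B]\in\Sigma(Q_{\nu(i)})$, we have $v^\top F_iv\ge v^\top\bar\Phi_iv\ge0$. The diagonal blocks of $F_i$ contribute
$$
(1-\mu)V_i(x)+\mu-\delta_i(\lambda^2-\|w\|^2)+V_{i'}(x^+)
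$$
to $v^\top F_iv$. The off-diagonal blocks contribute
$$
2z^\top\big(A(x-\zeta_i)-\zeta_{i'}+A\zeta_i+B+w\big)=2z^\top(x^+-\zeta_{i'})=-2V_{i'}(x^+).
$$
Adding the two and using $\|w\|\le\lambda$, we get
$$
V_{i'}(x^+)\le(1-\mu)V_i(x)+\mu. \tag{6}
$$

*Step 2: contraction.* Let $V:=\min_iV_i$, $d:=\max\{\sqrt V-1,0\}$ and $\rho:=\sqrt{1-\mu}$. The control law applies a mode $\nu(i)$ with $V_i(x)=V(x)$. As $V\le(1+d)^2$ and $\rho^2\le\rho$, inequality (6) gives
$$
V(x^+)\le\rho^2\big(1+d(x)\big)^2+1-\rho^2\le\big(1+\rho\,d(x)\big)^2 .
$$
Thus $d(x^+)\le\rho\,d(x)$, and so $d(x_k)\le\rho^kd(x_0)$.

Now $\max\{\sqrt{V_i(x)}-1,0\}$ is the distance from $x$ to $\mathcal E_i$ in the norm $\|y\|_i:=(y^\top W_i^{-1}y)^{1/2}$, and $\sqrt\alpha\,\|y\|_i\le\|y\|\le\sqrt\beta\,\|y\|_i$. Minimizing over $i$ gives
$$\sqrt\alpha\,d(x)\le\operatorname{dist}(x,\mathcal S_\nu)\le\sqrt\beta\,d(x),$$
and (5) follows. ∎

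**Remark 2.** Inequality (6) shows that mode $\nu(i)$ sends $\mathcal E_i$ into $\mathcal E_{i'}$ for every admissible disturbance. The ellipsoids therefore form a robust limit cycle in the sense of [1, 3]. The proof also remains valid if the matrices of each mode $j$ vary with time inside $\Sigma(Q_j)$.

### 4.2 Exactness of the relaxation

The model-based condition of [1, Theorem 1] involves the matrix
$$
\Phi_i(A,B):=\begin{bmatrix}
(1-\mu)W_i&0&0&W_iA^\top\\
\ast&\mu-\delta_i\lambda^2&0&(A\zeta_i+B-\zeta_{i'})^\top\\
\ast&\ast&\delta_iI&I\\
\ast&\ast&\ast&W_{i'}
\end{bmatrix}.
$$
It equals $T([A\ B])^\top F_i\,T([A\ B])$, with $q=2n+1$ and $m=n+1$. The proof of [1, Theorem 2] asserts the following equivalence for informative data. Here informativity is a conclusion.

**Theorem 2.** *Let Assumption 1 hold. Fix $i\in\mathbb D_\nu$, put $j=\nu(i)$, and suppose that $\Psi_{j3}\prec0$. For fixed $W_i\succ0$, $W_{i'}$, $\zeta_i$, $\zeta_{i'}$ and $\delta_i$, the two conditions below are equivalent.*

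*(i) $\Phi_i(A,B)\succ0$ for every $[A\ B]\in\Sigma(Q_j)$.*

*(ii) $\bar\Phi_i\succ0$ for some $\eta_i>0$.*

*Either condition forces $Y_j$ to have full row rank.*

**Proof.** The implication (ii)⇒(i) is the direction of Lemma 1 that needs no hypothesis.

Assume (i), and let $c^\top Z_j=0$. By (3), the matrix $[A_j\ B_j]+ec^\top$ belongs to $\Sigma(Q_j)$ for every $e\in\mathbb R^n$. This perturbation leaves the diagonal of $\Phi_i$ unchanged, and adds
$$
\begin{bmatrix}W_i&0\\ \zeta_i^\top&1\end{bmatrix}c\,e^\top
$$
to its upper right corner. Positive definite matrices with a fixed diagonal form a bounded set. Since $e$ is arbitrary and the left factor is invertible, $c=0$.

So $Z_j$, and hence $Y_j$, has full row rank. The lower block $Z_j\Psi_{j3}Z_j^\top$ of $Q_j$ is then negative definite, and $\Sigma(Q_j)$ contains $[A_j\ B_j]$. Lemma 1 with $F=F_i$ and $\Pi=Q_j$ gives (ii). ∎

Theorem 2 compares two LMI conditions. It does not say that (4) is necessary for stabilizability.

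### 4.3 Comparison with the original proof

The LMI is due to [1], and the function $V$ and the switching law come from [1, 3]. The bound $V(x^+)\le(1-\mu)V(x)+\mu$ also appears, up to a misprinted sign, in the invariance argument of [1, Theorem 1]. The vector $v$ merges the congruence used in the easy direction of [1, Lemma 1] with the completion of squares that underlies a Schur complement.

Once $v$ is written down, stability requires no intermediate model-based theorem, no equivalence lemma and no check of the sign of a data block. Step 2 then supplies the exponential distance estimate, whereas the argument in [1] stops at the decrease of $V$ outside $\mathcal S_\nu$ and the invariance of $\mathcal S_\nu$.

The hard direction of Lemma 1 is needed only for Theorem 2. The perturbation along a kernel vector used there follows the proof of [4, Theorem 13]. That feasibility of a data-based LMI of this type forces informativity was observed in [8, Remark 3].

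## 5 An academic example

The following example shows that the rate in (5) cannot be replaced by a smaller function of $\mu$ alone. Take $n=K=1$, $\lambda=0$ and $x^+=\gamma x$, with $0<\gamma<\sqrt{1-\mu}$. Use the exact data $X_1=[0\ \ 1]$ and $X_1^+=[0\ \ \gamma]$, with $\Psi_1=\operatorname{diag}(0,-I_2)$. By (3), $\Sigma(Q_1)$ consists of the single model $[\gamma\ \ 0]$.

For $W_1=1$, $\zeta_1=0$ and $\delta_1>0$, the condition $\Phi_1(\gamma,0)\succ0$ reads
$$
\frac{\gamma^2}{1-\mu}+\frac1{\delta_1}<1 ,
$$
which holds for large $\delta_1$. By Theorem 2, condition (4) is feasible with $\mathcal S_\nu=[-1,1]$. For each fixed $k$,
$$
\frac{\operatorname{dist}(x_k,\mathcal S_\nu)}{\operatorname{dist}(x_0,\mathcal S_\nu)}\longrightarrow\gamma^k\qquad\text{as }x_0\to\infty .
$$
Any rate valid in Definition 1 is therefore at least $\gamma$, and $\gamma$ may be arbitrarily close to $\sqrt{1-\mu}$.

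## 6 Conclusion

Under a quadratic bound on the data noise, the stabilization theorem of [1] follows from one evaluation of its LMI and a scalar inequality, with rate $\sqrt{1-\mu}$. When the noise bound has a negative definite lower block, the LMI is also equivalent to the model-based condition imposed on all consistent models. That equivalence needs only a dimension count, compactness of the sphere and the parallelogram identity.
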